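# Affine routing with overflow for the robust network design problem: beyond the static bound in directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust network design in directed networks with splittable flows, linear capacity costs and a polytope of demands. With $n$ nodes, $m$ arcs and $q$ commodities, the best known approximation ratio for dynamic routing is $O(\sqrt q)=O(n)$, attained by static routing. Affine routing has the same worst case, even in sparse planar networks. We introduce *affine routing with overflow*, in which an affine flow may miss the demand and two fixed templates carry the deficit. For every demand polytope with a linear optimization oracle, we compute in polynomial time such a routing whose cost is $O((mq)^{1/4})$ times the dynamic optimum. This improves the known ratio whenever $m=o(q)$, and from $O(n)$ to $O(n^{3/4})$ in sparse networks. If weighted sums of squares can be maximized over the polytope within a constant factor, as for the hose model, a variant with unrestricted recourse has ratio $O(q^{1/3})=O(n^{2/3})$ in every network. Up to logarithmic factors, both ratios are optimal for algorithms that access the polytope through polynomially many calls to the respective oracle, the first throughout the range $m\le q\le m^2$.

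**Keywords:** Robust optimization; Network design; Affine routing; Dynamic routing; Approximation algorithms; Demand polytope.

## 1 Introduction

The capacities of a communication network are bought before its traffic is known. Robust network design asks for the cheapest capacities that can carry every demand vector in a given polytope $\mathcal D$. Under *dynamic routing* the flows may depend arbitrarily on the demand, and even checking a given design is intractable [11]. The standard remedy is the *static routing* of Ben-Ameur and Kerivin [5], which splits each commodity over its paths in fixed proportions.

Several schemes have been proposed between these two extremes. Poss and Raack [24] study *affine routing*, based on the affine recourse of Ben-Tal et al. [7]. They find it nearly optimal on realistic networks and leave its worst-case gap aside. They also show that it depends on the shape of $\mathcal D$. It matches dynamic routing on a simplex, but collapses to static routing once $\mathcal D$ contains the origin and a positive multiple of each unit vector. They therefore suggest computing the affine solution on another set that dominates $\mathcal D$. Later proposals include volume routing [27] and relaxed or aggregated affine models [3]. This line of work raises a basic question: does some tractable scheme have a better worst-case guarantee than static routing?

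In undirected networks there is little room for one. Static routing loses $\Theta(\log n)$ in the worst case [18, 25], and no ratio $o(\log n/\log\log n)$ is possible under the exponential time hypothesis [1]. In directed networks, the setting of [24], the loss is polynomial. Azar et al. [4] prove a lower bound of $\Omega(\sqrt n)$ for static routing, which Ene et al. [15] raise to $\Omega(n)$. Hajiaghayi et al. [19] give the upper bound $O(\sqrt q\,n^{1/4}\log n)$. Al-Najjar, Ben-Ameur and Leguay [2] sharpen it to $O(\sqrt q)=O(n)$. To our knowledge this is the best ratio known for any polynomial algorithm. The same square root appears for general uncertainty sets in two-stage covering problems, both for affine policies [8] and for policies built on a dominating simplex [6].

This paper answers the question positively for directed networks with asymptotically fewer arcs than commodities. This is the usual situation in a backbone network, which is sparse and carries traffic between all pairs of nodes. Section 2 introduces the model and two tools. Section 3 defines affine routing with overflow and proves the main result, a polynomial algorithm with ratio $O((mq)^{1/4})$ for every polytope with a linear optimization oracle (Theorem 6). It rests on a structural fact (Theorem 3). In every capacitated directed network, $m+q+1$ linear inequalities describe the routable demands up to this factor, and one explicit rule routes all demands that satisfy them. Section 4 obtains the ratio $O(q^{1/3})$ for the hose model and related sets, in dense networks too. Section 5 proves that both exponents are optimal when $\mathcal D$ is accessible only through an oracle. Table 1 collects the bounds.

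| oracle for $\mathcal D$ | static and affine routing | this paper | lower bound, polynomially many calls |
|---|---|---|---|
| linear, $m\le q\le m^2$ | $\Theta(\sqrt q)$ | $O((mq)^{1/4})$ | $\Omega((mq)^{1/4}/\log^2 q)$ |
| linear, $m=O(n)$ | $\Theta(n)$ | $O(n^{3/4})$ | $\Omega(n^{3/4}/\log^2 n)$ |
| separable convex | $\Theta(\sqrt q)$ | $O(q^{1/3})$ | $\Omega(q^{1/3}/\log q)$ |

Table 1: Worst-case ratios to the cost of dynamic routing.

Several ingredients come from earlier work. Repairing an affine rule along fixed directions is the idea of deflected decision rules [12]. Switching templates at a threshold is volume routing [27], and a similar threshold appears in [6, 8]. We also use proportional fairness [21], the updates of Garg and Könemann [16], and the hidden-set method for oracle lower bounds [17, 26]. The new step is to compute one fair flow *for each arc*, weighted towards the users of that arc, and to activate it in proportion to the load that static routing would put on the arc.

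## 2 Robust network design with recourse

Let $G=(V,A)$ be a directed graph and $K$ a set of commodities, with $n=|V|$, $m=|A|\ge2$ and $q=|K|$. Commodity $k$ has a source $s(k)$ and a destination $t(k)\ne s(k)$ reachable from it. Different commodities have different pairs of endpoints, so $q\le n^2$.

A *flow* for $k$ is a vector $F^k\in\mathbb R^A_+$ that is conserved outside $s(k)$ and $t(k)$ and has value $|F^k|\ge0$. A *template* is a flow of value one. For capacities $x\in\mathbb R^A_+$ let

$$\mathcal F(x)=\Big\{(F^k)_{k\in K}:\ \sum_k F^k\le x\Big\},\qquad \mathcal R(x)=\big\{(|F^k|)_{k\in K}:\ F\in\mathcal F(x)\big\}.$$

The polytope $\mathcal R(x)$ of routable demands is down-closed in $\mathbb R^K_+$, and $\mathcal R(\beta x)=\beta\mathcal R(x)$. Let $\mathcal D\subset\mathbb R_+^K$ be a nonempty polytope other than $\{0\}$. We say that $x$ *supports* $\mathcal D$ if $\mathcal D\subseteq\mathcal R(x)$. For rational costs $\kappa\in\mathbb R^A_+$ the problem is

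$$opt_{dyn}=\min\{\kappa\cdot x:\ x\text{ supports }\mathcal D\}.\tag{RND}$$

A *routing* assigns to each $d\in\mathcal D$ flows $f^k(d)$ of value $d_k$. It is *static* if $f^k(d)=d_ky^k$ for fixed templates $y^k$, and *affine* if $f$ is an affine map. The optimal costs under these restrictions satisfy $opt_{dyn}\le opt_{aff}\le opt_{stat}$.

We assume that $\mathcal D$ comes with a *linear oracle*. Given $h\in\mathbb Q^K$, it returns a maximizer of $h\cdot d$ over $\mathcal D$, of encoding length polynomial in the size of the instance. An inequality description or a compact extended formulation provides such an oracle.

For $x>0$ and $d\ge 0$, let $\operatorname{cong}_x(d)$ be the least $\beta$ with $d\in\beta\mathcal R(x)$. Write $\operatorname{dist}_\mu(k)$ for the distance from $s(k)$ to $t(k)$ under arc lengths $\mu$. Linear programming duality gives [20, 22]

$$\operatorname{cong}_x(d)=\max\Big\{\sum_k d_k\operatorname{dist}_\mu(k):\ \mu\ge0,\ \mu\cdot x\le1\Big\},\tag{1}$$

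and an optimal $\mu$ can be found in polynomial time.

The first lemma reduces (RND) to estimating the worst congestion for fixed capacities. Its proof follows [16].

**Lemma 1.** *Suppose that for every rational $x>0$ one can compute in polynomial time a number $U$ and a vector $d\in\mathcal D$ such that $Ux$ supports $\mathcal D$ and $U\le R\operatorname{cong}_x(d)$. Then one can compute in polynomial time capacities that support $\mathcal D$ and cost at most $3R\,opt_{dyn}$. They are either one of the vectors $Ux$, or carry a static routing at cost zero.*

*Proof.* Assume first that $\kappa>0$. Start with $x^1_a=1/\kappa_a$ and perform $T=\lceil10m\ln m\rceil$ rounds. In round $t$, compute $U_t$ and $d^t$ for $x^t$. Let $\beta_t=\operatorname{cong}_{x^t}(d^t)>0$, and let $\mu^t$ attain (1). Choose the largest $\sigma_t$ such that $g^t_a:=\sigma_t\mu^t_a/\kappa_a\le1$ for all $a$. Round $g^t_a$ down to a multiple $\tilde g^t_a$ of $1/(10m)$, and set $x^{t+1}_a=(1+\tilde g^t_a)x^t_a$. The rounding keeps encoding lengths polynomial.

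Let $z=\min_t\beta_t\,\kappa\cdot x^t$. The cheapest of the vectors $U_tx^t$ costs at most $Rz$, so we bound $z$. Put $M=\max_a\sum_tg^t_a$. Each round has an arc with $g^t_a=1$, hence $M\ge T/m\ge10\ln m$. An optimal solution $x^*$ of (RND) routes $d^t$, so $\beta_t\le\mu^t\cdot x^*$ and

$$\sum_t\sigma_t\beta_t\le\sum_a\kappa_ax^*_a\sum_tg^t_a\le M\,opt_{dyn}.$$

Moreover $\kappa\cdot x^{t+1}\le\kappa\cdot x^t+\sigma_t\le(1+\sigma_t\beta_t/z)\,\kappa\cdot x^t$. Together these give $\kappa\cdot x^{T+1}\le m\exp(M\,opt_{dyn}/z)$. Since $1+g\ge2^g$ on $[0,1]$, the arc attaining $M$ gives

$$\kappa\cdot x^{T+1}\ge2^{M-T/(10m)}\ge 2^{0.9M}\ge e^{0.6M}.$$

Thus $0.6\le0.1+opt_{dyn}/z$, that is, $z\le2\,opt_{dyn}$.

Now allow zero costs. Compute $\Lambda=\max_{d\in\mathcal D}\sum_kd_k$ and $\ell=\max_{d\in\mathcal D}\sum_kd_k\operatorname{dist}_\kappa(k)\le opt_{dyn}$. If $\ell=0$, static routing on shortest paths costs nothing. Otherwise replace each zero cost by $\ell/(2m\Lambda)$. No arc needs capacity above $\Lambda$, so the optimum grows by a factor of at most $3/2$. □

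In the rest of this section fix a rational $x>0$. Let $\varphi_k>0$ be the maximum flow value of commodity $k$ alone. Define the *volume* of a flow by $\operatorname{vol}(F^k)=\sum_aF^k_a/x_a$. Every $F\in\mathcal F(x)$ has total volume at most $m$. We need approximately fair flows in which no commodity takes much more than its share of this volume.

**Lemma 2.** *Let $\omega\in\mathbb Q^K$ satisfy $\sum_k\omega_k\le1$ and $\omega_k\ge1/(2q)$ for all $k$. One can compute in polynomial time $F\in\mathcal F(x)$ with values $v_k=|F^k|>0$ such that*

*(a) $\sum_k\omega_kd_k/v_k\le3$ for all $d\in\mathcal R(x)$;*

*(b) $\operatorname{vol}(F^k)\le2m\omega_k$ for all $k\in K$.*

*Proof.* We use local search on the potential

$$\Phi(F)=\sum_k\omega_k\ln\frac{|F^k|}{\varphi_k}-\frac1m\sum_k\operatorname{vol}(F^k)\le0 .$$

Initially $F^k$ is a maximum flow divided by $q$, so $\Phi\ge-\ln q-1$.

If (b) fails for $k$, halve $F^k$. This raises $\Phi$ by more than $\omega_k(1-\ln2)\ge1/(8q)$.

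Condition (a) is tested by a linear program. If it fails, take a violating vertex of $\mathcal F(x)$. Scale it by a power of $1/2$ to a flow $F'$ whose values $d$ satisfy $3<\sum_k\omega_kr_k\le6$, where $r_k=d_k/v_k$. Then $r_k\le12q$, so $\sum_k\omega_k(r_k-1)^2\le72q+1\le73q$. Replace $F$ by $(1-\eta)F+\eta F'$ with $\eta=1/(146q)$. The total volume grows by at most $\eta m$. As $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the potential grows by at least

$$\eta(3-1)-73q\eta^2-\eta=\eta/2 .$$

The search therefore stops after $O(q\log 2q)$ steps. After $i$ steps we have $v_k\ge2^{-i}\varphi_k/q$, so the scaling exponents are polynomially bounded. All iterates thus have polynomial encoding length. □

## 3 Affine routings with overflow

An affine routing must deliver exactly $d_k$. In an acyclic network the flow of commodity $k$ then vanishes wherever $d_k=0$, which causes the collapse to static routing found in [24]. We drop this requirement, discard any surplus, and route any deficit on templates. Write $u^+=\max\{u,0\}$.

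An *affine routing with overflow* consists of templates $y^k,z^k$, thresholds $\tau_k\ge0$, and an affine map $g$ such that $g^k(d)$ is a flow for $k$ for each demand vector under consideration. Its value $p_k=|g^k(d)|$ may differ from $d_k$. The routing is

$$f^k(d)=\frac{\min\{d_k,p_k\}}{p_k}\,g^k(d)+o_k\,y^k+b_k\,z^k,\tag{2}$$

where the first term is zero if $p_k=0$, and

$$o_k=(\min\{d_k,\tau_k\}-p_k)^+,\qquad b_k=(d_k-\max\{\tau_k,p_k\})^+ .$$

Since $\min\{d_k,p_k\}+o_k+b_k=d_k$, the flow $f^k(d)$ has value $d_k$. Taking $p=d$ recovers affine routing, and taking $g=0$ recovers volume routing.

### 3.1 A compact relaxation

Throughout this section let $\rho=\lceil(mq)^{1/4}\rceil$.

**Theorem 3.** *For every rational $x>0$ one can compute in polynomial time*

- *a polytope $\mathcal P(x)\supseteq\mathcal R(x)$, defined by $d\ge0$ and $m+q+1$ inequalities of the form $h\cdot d\le1$, and*
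- *an affine routing with overflow that routes every $d\in\mathcal P(x)$ within the capacities $11\rho x$.*

*In particular, $\mathcal R(x)\subseteq\mathcal P(x)\subseteq11\rho\,\mathcal R(x)$.*

*Proof.* **The polytope.** Apply Lemma 2 with $\omega_k=1/q$ to obtain a flow $F$ with values $w$. Let $\pi_{ak}=F^k_a/x_a$ be the share of arc $a$ taken by commodity $k$. By feasibility and Lemma 2(b),

$$\sum_k\pi_{ak}\le1\quad(a\in A),\qquad\sum_a\pi_{ak}\le\frac{2m}q\quad(k\in K).\tag{3}$$

For each arc $a$, apply Lemma 2 again with $\omega_k=(\pi_{ak}+1/q)/2$. Call the resulting flow $W^a\in\mathcal F(x)$ and its vector of values $v^a$. Let $\mathcal P(x)$ consist of all $d\ge0$ with

$$d_k\le\varphi_k\qquad(k\in K),\tag{4}$$

$$\sum_k\frac{d_k}{w_k}\le3q,\tag{5}$$

$$\sum_k\frac{\pi_{ak}d_k}{v^a_k}\le6\qquad(a\in A).\tag{6}$$

Every routable demand satisfies (4), and it satisfies (5) and (6) by Lemma 2(a).

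**The routing.** Let $y^k=F^k/w_k$, let $z^k$ be a maximum flow for $k$ divided by $\varphi_k$, and let $\tau_k=qw_k/\rho$. The static routing $y$ would put the relative load

$$L_a(d)=\sum_k\frac{\pi_{ak}d_k}{w_k}$$

on arc $a$. We take the linear map

$$g(d)=\frac\rho m\sum_{a\in A}L_a(d)\,W^a .\tag{7}$$

Fix $d\in\mathcal P(x)$ and write $L_a=L_a(d)$. We bound the capacity used by each of the three terms of (2).

**The affine term.** By (3) and (5),

$$\sum_aL_a\le\frac{2m}q\cdot3q=6m .$$

Each $W^a$ fits into $x$. Hence $g(d)$ fits into $6\rho x$, and so do the first terms of (2) together.

**The templates $z^k$.** If $b_k>0$, then $d_k/w_k>q/\rho$. By (5) this holds for at most $3\rho$ commodities. By (4) each of them has $b_k\le\varphi_k$, so $\sum_kb_k/\varphi_k\le3\rho$. As $\varphi_kz^k\le x$, we get $\sum_kb_kz^k\le3\rho x$.

**The templates $y^k$.** Their relative load on arc $a$ is

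$$O_a=\sum_k\frac{\pi_{ak}o_k}{w_k}\le L_a .$$

We may assume $L_a>0$. Keeping only the term of arc $a$ in (7) gives $p_k\ge\rho L_av^a_k/m>0$ for every $k$. For $p>0$ we have $(u-p)^+\le u^2/(4p)$. With $u=\min\{d_k,\tau_k\}$ this yields

$$\frac{o_k}{w_k}\le\frac{\tau_kd_k}{4w_kp_k}\le\frac{mq}{4\rho^2L_a}\cdot\frac{d_k}{v^a_k}.$$

Multiply by $\pi_{ak}$, sum over $k$, and use (6) and $mq\le\rho^4$. We obtain $O_a\le3\rho^2/(2L_a)$. Therefore $O_a^2\le O_aL_a\le3\rho^2/2$, and $O_a\le2\rho$.

In total the routing uses at most $(6+3+2)\rho x$. □

### 3.2 Domination of demand vectors

A vector $\hat d$ *totally dominates* $d$ exactly when $\hat d\ge d$ [23]. The proof of Theorem 3 can be read as a way to design the dominating uncertainty set suggested in [24], with affine recourse applied to an extended formulation as in [13].

**Corollary 4.** *For every rational $x>0$ there is a polytope $\hat{\mathcal D}$ such that every vector of $\mathcal P(x)$ is totally dominated by a vector of $\hat{\mathcal D}$. It has an extended formulation with $O(m+q)$ inequalities, on which a linear routing fits into $11\rho x$.*

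*Proof.* Consider all $(\lambda,o,b)\ge0$ with

$$\sum_a\lambda_a\le6\rho,\qquad\sum_ko_ky^k\le2\rho x,\qquad\sum_kb_k/\varphi_k\le3\rho .$$

Let $\hat{\mathcal D}$ consist of the vectors $\sum_a\lambda_av^a+o+b$. Route such a vector by $\sum_a\lambda_aW^a$, adding $o_ky^k+b_kz^k$ for commodity $k$. For $d\in\mathcal P(x)$, the proof of Theorem 3 shows that $\lambda_a=\rho L_a(d)/m$ and the vectors $o,b$ of (2) satisfy these constraints. They give the vector $p+o+b\ge d$. □

### 3.3 Relation to static and affine routing

The $\Omega(n)$ lower bound of [15] uses a dense network. We check that sparsity by itself helps neither static nor affine routing. The instance is a variant of the two-choice construction of [4].

For finite sets $I$ and $J$, the network $G(I,J)$ has sources $s_i$ ($i\in I$), destinations $t_j$ ($j\in J$) and two further nodes $u,u'$. Its arcs are

- a *row arc* $(s_i,u)$ for each $i$;
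- a *column arc* $(u',t_j)$ for each $j$;
- the *central arc* $(u',u)$;
- the arcs $(s_i,u')$ and $(u,t_j)$, which always have cost zero.

The network is planar and acyclic, with $n=|I|+|J|+2$ and $m=2n-3$. Let $K=I\times J$, and view demand vectors as matrices. Commodity $(i,j)$ goes from $s_i$ to $t_j$ and has exactly three paths: through row arc $i$, through column arc $j$, or through the central arc.

**Proposition 5.** *Let $|I|=|J|=N$. There are costs and a demand polytope on $G(I,J)$ with $opt_{dyn}\le2N$ and $opt_{aff}=opt_{stat}=N^2$. No point of this polytope totally dominates another.*

*Proof.* Row and column arcs cost $1$, and the central arc costs $N$. Let $\mathcal D$ be the convex hull of the incidence vectors of the $N$ rows and the $N$ columns. All its points have coordinate sum $N$, which proves the last claim. Unit capacities on the row and column arcs support $\mathcal D$: route a row through the column arcs, and a column through the row arcs.

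Let $f$ be an affine routing. The rows and the columns have the same barycenter, so the sum of $f^{(i,j)}$ over the $N$ row scenarios equals its sum over the $N$ column scenarios. By acyclicity, $f^{(i,j)}(d)=0$ whenever $d_{ij}=0$. Hence commodity $(i,j)$ is routed identically in the scenarios of row $i$ and of column $j$.

Let $\alpha_{ij},\beta_{ij},\gamma_{ij}$ be its fractions on the row, column and central arcs. Row arc $i$ needs capacity $\sum_j\alpha_{ij}$, and column arc $j$ needs $\sum_i\beta_{ij}$. The central arc needs $\max_i\sum_j\gamma_{ij}\ge\frac1N\sum_{i,j}\gamma_{ij}$. The cost is therefore at least $N^2$. Static routing through the row arcs attains this value. □

The gap here is at least $\sqrt q/2=(n-2)/4$. The same argument applies to any rule in which $f^k$ depends only on $d_k$, such as volume routing. Thus neither the affine part of (2) nor its threshold part improves the order of the static bound on its own.

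### 3.4 Relation to dynamic routing

**Theorem 6.** *For every directed network, all rational costs $\kappa\ge0$ and every demand polytope with a linear oracle, one can compute in deterministic polynomial time capacities and an affine routing with overflow that support $\mathcal D$ at cost at most*

$$33\,\lceil(mq)^{1/4}\rceil\;opt_{dyn}.$$

*The ratio is $O(n^{1/2}m^{1/4})$, and it is $O(n^{3/4})$ when $m=O(n)$.*

*Proof.* Given $x>0$, maximize the left-hand side of each inequality $h\cdot d\le1$ of $\mathcal P(x)$ over $\mathcal D$. Let $\beta$ be the largest value found, attained at $d^*$. By (4), $\beta>0$. The inequalities are valid for $\mathcal R(x)$, so $\operatorname{cong}_x(d^*)\ge\beta$.

On the other hand $\mathcal D\subseteq\beta\mathcal P(x)$. With $f$ from Theorem 3, the routing $d\mapsto\beta f(d/\beta)$ serves $\mathcal D$ within $11\rho\beta x$. It has the form (2) with thresholds $\beta\tau_k$. Now apply Lemma 1 with $U=11\rho\beta$ and $R=11\rho$. □

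## 4 Hose and related uncertainty sets

When $m$ and $q$ have the same order, Theorem 6 only matches the static bound. For many uncertainty sets used in practice we can do better, because we can also test a quadratic inequality over $\mathcal D$. We keep one fair flow per arc, and replace (4) and (5) by a single ellipsoid. In this section the recourse is unrestricted.

**Lemma 7.** *For every rational $x>0$ one can compute in polynomial time flows $F^k$ with values $w_k>0$ such that*

$$\sum_k(F^k_a/x_a)^2\le1\quad(a\in A),\tag{8}$$

$$\sum_kd_k^2/w_k^2\le2q\quad(d\in\mathcal R(x)).\tag{9}$$

*Proof.* Maximize the concave function $2\sum_k\ln|F^k|$ over the flows satisfying (8). These include all of $\mathcal F(x)$. We claim that every feasible $F$ within $1/25$ of the maximum satisfies (9).

Otherwise, after scaling down, there is $F'\in\mathcal F(x)$ whose values $d$ satisfy $\sum_kr_k=2q$, where $r_k=d_k^2/w_k^2$. Put $\eta=1/(10q)$ and

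$$\bar w_k=\sqrt{(1-\eta)w_k^2+\eta d_k^2},\qquad\bar F^k=\frac{(1-\eta)w_kF^k+\eta d_kF'^k}{\bar w_k}.$$

The flow $\bar F^k$ has value $\bar w_k$. By the Cauchy–Schwarz inequality, $(\bar F^k_a)^2\le(1-\eta)(F^k_a)^2+\eta(F'^k_a)^2$, so $\bar F$ satisfies (8). The objective grows by

$$\sum_k\ln(1+\eta(r_k-1))\ge\eta q-\eta^2(4q^2+q)\ge1/20,$$

a contradiction.

Applied to single commodities, the claim shows that an exact maximizer has $\varphi_k/\sqrt{2q}\le|F^k|\le\varphi_k$. Also $F^k_a/x_a\in[0,1]$. On these ranges, approximate the logarithms and the squares within $\varepsilon/q^2$ by piecewise linear functions with polynomially many pieces, for a small constant $\varepsilon$. Solve the resulting linear program with right-hand sides $1+\varepsilon/q$ in (8). Scaling its solution by $1-O(\varepsilon/q)$ gives a feasible flow within $O(\varepsilon)$ of the maximum. □

**Theorem 8.** *Let $\mathcal D$ have a linear oracle. Suppose that for all rational $E\ge0$ one can find in polynomial time a point that maximizes $\sum_kE_kd_k^2$ over $\mathcal D$ within a factor $\alpha$. Then (RND) can be approximated in polynomial time within $3\lceil(12\alpha q)^{1/3}\rceil$ in every directed network.*

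*Proof.* Fix $x>0$ and take $F$ and $w$ from Lemma 7. This time let $\pi_{ak}=(F^k_a/x_a)^2$. By (8) we can apply Lemma 2 with $\omega_k=(\pi_{ak}+1/q)/2$ for each arc $a$. This gives vectors $v^a\in\mathcal R(x)$ for which (6) is valid on $\mathcal R(x)$.

We claim that every $d\ge0$ satisfying (6) and $\sum_kd_k^2/w_k^2\le2\alpha q$ has $\operatorname{cong}_x(d)\le(12\alpha q)^{1/3}$. Take $\mu\ge0$ with $\mu\cdot x\le1$, and put $\delta_k=\operatorname{dist}_\mu(k)$. As $v^a$ is routable, $\sum_kv^a_k\delta_k\le1$. The Cauchy–Schwarz inequality and (6) give

$$\sum_k\frac{F^k_a}{x_a}\sqrt{d_k\delta_k}=\sum_k\sqrt{\frac{\pi_{ak}d_k}{v^a_k}}\,\sqrt{v^a_k\delta_k}\le\sqrt6\qquad(a\in A).$$

Multiply by $\mu_ax_a$ and sum over $a$. Since $\mu\cdot F^k\ge w_k\delta_k$, we get $\sum_kw_kd_k^{1/2}\delta_k^{3/2}\le\sqrt6$. By Hölder's inequality,

$$\sum_kd_k\delta_k\le\Big(\sum_kw_kd_k^{1/2}\delta_k^{3/2}\Big)^{2/3}\Big(\sum_k\frac{d_k^2}{w_k^2}\Big)^{1/3}\le(12\alpha q)^{1/3}.$$

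The claim follows from (1).

Now compute $m+1$ points of $\mathcal D$: a maximizer of each left-hand side of (6), and an $\alpha$-approximate maximizer of the left-hand side of (9). Let $\beta$ be the largest congestion of these points. As (6) and (9) are valid on $\mathcal R(x)$, the vector $d/\beta$ satisfies the hypotheses of the claim for every $d\in\mathcal D$. Lemma 1 applies with $R=\lceil(12\alpha q)^{1/3}\rceil$ and $U=R\beta$. □

Call $\mathcal D$ a *budget system of depth $\Delta$* if it is defined by $d\ge0$ and listed inequalities $\sum_{k\in S}d_k\le B_S$, where each commodity lies in at least one and at most $\Delta$ of the sets $S$. The hose model [14] bounds the traffic leaving and entering each node, and has depth two. Adding upper bounds on individual demands gives depth three.

**Corollary 9.** *For budget systems of depth $\Delta$, (RND) can be approximated in polynomial time within $O((\Delta q)^{1/3})$. For the hose model the ratio is $O(n^{2/3})$ in every directed network.*

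*Proof.* We show that $\alpha=4(\Delta+1)$ is attainable. Let $u_k=\min_{S\ni k}B_S$ and $\sigma_k=E_ku_k$. Process the commodities by nonincreasing $\sigma_k$. If every budget containing $k$ is at most half used, accept $k$ and set $d_k=u_k/2$. Otherwise set $d_k=0$, and charge $k$ to a budget containing it that is more than half used. The resulting $d$ lies in $\mathcal D$.

For any $d'\in\mathcal D$ we have $\sum_kE_k(d'_k)^2\le\sum_k\sigma_kd'_k$. The accepted commodities contribute at most $2\sum_k\sigma_kd_k$ to the last sum. If $j$ is the first commodity charged to $S$, those charged to $S$ contribute at most $\sigma_jB_S\le2\sum_{k\in S}\sigma_kd_k$. The total is at most $2(\Delta+1)\sum_k\sigma_kd_k=4(\Delta+1)\sum_kE_kd_k^2$. □

For the $\Gamma$-model [9, 10] with integer $\Gamma$, sorting gives $\alpha=1$, however large the upward deviations are.

## 5 Lower bounds

We now consider algorithms that know the network and the costs, but learn about $\mathcal D$ only through an oracle. Optimal static and affine routings can be computed in this way, since their robust constraints are linear in $d$. Besides the linear oracle we consider the *separable convex oracle*. It returns a maximizer over $\mathcal D$ of $\sum_k\psi_k(d_k)$ for any convex functions $\psi_k$, and so allows Theorem 8 with $\alpha=1$.

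An algorithm may be randomized and may use unlimited computation. We say that it has *ratio $\theta$* if, for every polytope and every valid oracle, it outputs a number in $[opt_{dyn},\theta\,opt_{dyn}]$ with probability at least $2/3$. The cost of a $\theta$-approximate design is such a number.

### 5.1 Instances

We use the network $G(I,J)$ of Section 3.3. Let $r$ divide $|I|$ and $c$ divide $|J|$. Row arcs cost $r/|I|$, column arcs cost $c/|J|$, and the central arc costs $1$.

Identify $I$ with $\{1,\dots,r\}\times\mathbb Z_{|I|/r}$, and choose independent uniform shifts $\xi_1,\dots,\xi_r\in\mathbb Z_{|I|/r}$. The sets $\{(l,\xi_l+p):1\le l\le r\}$, for $p\in\mathbb Z_{|I|/r}$, partition $I$ into blocks of size $r$. Independently, partition $J$ into blocks of size $c$ in the same way. A *tile* is a product $T=I'\times J'$ of two blocks, and $\chi_T$ is its incidence vector. There are at most $q$ tiles. Each tile contains one uniformly random row from each of $r$ fixed groups and one uniformly random column from each of $c$ fixed groups, and these choices are independent.

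**Lemma 10.** *Fix one of the two oracle types, a polytope $\mathcal D_0$, and numbers $B,N\ge1$. Suppose that for every admissible objective $\psi$, each tile $T$ satisfies*

$$\Pr\Big[\psi(\chi_T/B)>\max_{d\in\mathcal D_0}\psi(d)\Big]\le\frac1{32qN}.\tag{10}$$

*Then every algorithm making at most $N$ calls has ratio at least $rc/(B\,opt_{dyn}(\mathcal D_0))$.*

*Proof.* Let $\mathcal D_1$ be the convex hull of $\mathcal D_0$ and all vectors $\chi_T/B$. Suppose $x$ supports $\mathcal D_1$. For each tile, its row arcs, its column arcs and the central arc have total capacity at least $rc/B$. The average of these total capacities over all tiles is exactly $\kappa\cdot x$. Thus $opt_{dyn}(\mathcal D_1)\ge rc/B$.

Fix an oracle for $\mathcal D_0$, and let the oracle for $\mathcal D_1$ give the same answer whenever that answer is still optimal. The calls made on $\mathcal D_0$ are independent of the tiles. By (10) and a union bound, the runs on $\mathcal D_0$ and $\mathcal D_1$ with the same random bits coincide with probability at least $31/32$. Fix a tiling for which this remains true. With probability at least $1-\frac13-\frac13-\frac1{32}>0$, the two runs give the same output and both are correct. Hence $opt_{dyn}(\mathcal D_1)\le\theta\,opt_{dyn}(\mathcal D_0)$. □

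### 5.2 Results

We use the following form of the Chernoff bound. If $X$ is a sum of independent variables in $[0,M]$ and $\mathbb EX\le M$, then

$$\Pr[X>tM]\le(e/t)^t\le2^{-t}\qquad\text{for }t\ge6.\tag{11}$$

**Theorem 11.** *The following bounds hold for algorithms making at most $N$ oracle calls, already on planar acyclic networks.*

*(a) For all integers $2\le m_0\le q_0\le m_0^2$ there is a network with $m=\Theta(m_0)$ and $q=\Theta(q_0)$ on which, with a linear oracle, the ratio is $\Omega\big((mq)^{1/4}/\log^2(2qN)\big)$.*

*(b) For every cube $q$ there is a network with $q$ commodities on which, with a separable convex oracle, the ratio is $\Omega\big(q^{1/3}/\log(2qN)\big)$.*

*Proof.* Let $t=\lceil\log_2(64qN)\rceil\ge6$, so that $2\cdot2^{-t}\le1/(32qN)$.

(a) Put $c=\lfloor\sqrt{q_0/m_0}\rfloor$, $r=\lceil\sqrt{m_0/c}\,\rceil$, $|I|=r^2c$ and $|J|=c^2$. Then $|J|\le m_0\le|I|\le 4m_0$. It follows that $m=\Theta(r^2c)=\Theta(m_0)$, $q=r^2c^3=\Theta(q_0)$ and $(mq)^{1/4}=\Theta(rc)$.

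Let $x^0$ put capacity $1/r$ on the row arcs, $1/c$ on the column arcs, $1$ on the central arc, and ample capacity on the free arcs. Let $\mathcal D_0=\mathcal R(x^0)$. Then $opt_{dyn}(\mathcal D_0)\le\kappa\cdot x^0=3$.

We verify (10) with $B=t^2$ for an objective $h\cdot d$. Let $H$ be its maximum over $\mathcal D_0$. Replacing $h$ by $h^+$ leaves $H$ unchanged, because $\mathcal D_0$ is down-closed, and it does not decrease $h\cdot\chi_T$. So assume $h\ge0$. Using only the central arc, only the column arcs, or only the row arcs shows that

$$\max_{i,j}h_{ij}\le H,\qquad\sum_j\max_ih_{ij}\le cH,\qquad\sum_i\max_jh_{ij}\le rH .$$

Let $T=I'\times J'$, and expose $J'$ first. The sum $\sum_{j\in J'}\max_ih_{ij}$ has independent terms in $[0,H]$ and mean at most $(c/|J|)\,cH=H$. By (11) it is at most $tH$, except with probability $2^{-t}$. Fix such a $J'$. Then every row $i$ satisfies

$$X_i:=\sum_{j\in J'}h_{ij}\le\min\{tH,\ c\max_jh_{ij}\}.$$

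Hence $h\cdot\chi_T=\sum_{i\in I'}X_i$ has independent terms in $[0,tH]$ and mean at most $(r/|I|)\cdot c\cdot rH=H$. By (11) it is at most $t^2H$, except with probability $2^{-t}$. This proves (10), and Lemma 10 gives $\theta\ge rc/(3t^2)$.

(b) Let $q=c^3$, $r=c$, $|I|=c^2$ and $|J|=c$. A tile now consists of $c$ complete rows. Let $\mathcal D_0$ be the convex hull of the $0/1$ matrices that either are supported on one row or have at most one nonzero entry in each row. Capacity $c$ on the central arc and $1$ on each row arc supports $\mathcal D_0$, at cost $2c$.

Let $\psi$ be separable and convex. We may assume $\psi_k(0)=0$, and we put $h_k=\psi_k(1)^+$. The maximum $H$ of $\psi$ over $\mathcal D_0$ satisfies

$$\max_i\sum_jh_{ij}\le H,\qquad\sum_i\max_jh_{ij}\le H .$$

So $h\cdot\chi_T$ is a sum of independent row sums in $[0,H]$, with mean $\frac1c\sum_{i,j}h_{ij}\le H$. By (11) it is at most $tH$, except with probability $2^{-t}$. Convexity gives $\psi(\chi_T/t)\le h\cdot\chi_T/t$. Thus (10) holds with $B=t$, and $\theta\ge c/(2t)$. □

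With $q_0=m_0^2$ and polynomially many calls, part (a) gives $\Omega(n^{3/4}/\log^2n)$ on networks with fewer than $2n$ arcs.

*Remark 1.* The exponent in Theorem 3 is optimal as well, regardless of computation. Suppose a polytope defined by $N$ inequalities contains $\mathcal R(x^0)$. By (10) it contains some vector $\chi_T/t^2$. The arcs of that tile and the central arc have total capacity $3$, so this vector has congestion at least $rc/(3t^2)$.

## 6 Concluding Remarks

Static routing is not the best tractable scheme for directed networks. Affine routing alone has the same worst case. Once it may miss the demand and overflow onto two templates, the guarantee in sparse networks drops from order $n$ to order $n^{3/4}$. No method based on polynomially many linear optimizations over the demand polytope achieves a smaller exponent.

The lower bounds do not cover algorithms that inspect an explicit inequality description of $\mathcal D$. They also do not show that $q^{1/3}$ is optimal for the hose model itself. Both questions remain open here. Our results concern the worst case, and we have run no experiments. The rule (7) depends on the demands only through $m$ link loads, so it may be a useful starting point for the smaller affine models that Poss and Raack ask for.
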